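# Projected solutions without closedness of the fixed point set

Claude

*Autonomous unpublished manuscript*

**Abstract**
The existence theorem of Castellani et al. (Comput Manag Sci 20:9, 2023) for projected solutions of finite-dimensional quasiequilibrium problems requires a lower semicontinuous, convex-valued constraint map $K$ with bounded range, and a closed set of fixed points of $K\circ p_C$. We determine which topological property of this set is really needed. Under the remaining assumptions of that theorem, all problems whose fixed point set is homeomorphic to a given set $A$ have a projected solution if and only if $A$ has no *outlet*, a notion defined through Borel–Moore homology. In particular, it suffices that the connected components be closed. For a given constraint map whose values have nonempty interior, we characterize solvability for all admissible bifunctions by means of a fixed point index. Without interior points this question is undecidable, already for semialgebraic maps in dimension ten. The characterization by outlets also holds for quasivariational inequalities, quasioptimization problems and generalized Nash equilibrium problems, under standard continuity and convexity assumptions.

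**Keywords** Quasiequilibrium problem · Projected solution · Lower semicontinuous constraint map · Fixed point index · Generalized Nash equilibrium problem

## 1 Introduction

Quasivariational inequalities, quasioptimization problems and generalized Nash games can all be written as quasiequilibrium problems. Given $C\subseteq\mathbb R^n$, a set-valued map $K:C\rightrightarrows\mathbb R^n$ and a function $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$, such a problem reads

$$\text{find } x\in K(x) \text{ s.t. } f(x,z)\ge0,\quad\forall z\in K(x)$$

When $K$ takes values outside $C$ it may have no fixed point. This led Aussel et al. (2016) to the notion of projected solution, which Cotrina and Zúñiga (2019) carried over to quasiequilibria. For closed convex $C$ with metric projection $p_C$, one asks for a solution $\bar y$ of the problem with constraint map $\widehat K=K\circ p_C$, and calls $p_C(\bar y)$ a projected solution.

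Cubiotti (1992, 1995) discovered that, in finite dimension, a lower semicontinuous constraint map need not be upper semicontinuous: it is enough that its fixed points form a closed set. This assumption is kept in Castellani et al. (2018) and in Cotrina and Zúñiga (2019). Castellani et al. (2023) impose it on $\widehat K$ and study it in detail. They show that it is equivalent to the closedness of the map $T(x)=K(x)\cap(x+N_C(x))$, and also of its range, where $N_C$ denotes the normal cone. As far as we know, the later results on projected solutions, such as Calderón and Cotrina (2023) and Castellani et al. (2024), retain this assumption or a stronger one. A different approach uses joint conditions on constraints and preferences (He and Yannelis 2016). Here the conditions that replace closedness involve the constraints only.

Since $\mathrm{fix}\widehat K$ is bounded, its closedness amounts to compactness, which is a property of $\mathrm{fix}\widehat K$ as a topological space. It is then natural to ask: *which spaces, other than the compact ones, guarantee a projected solution whenever they occur as $\mathrm{fix}\widehat K$?*

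Section 3 answers this question completely, under the other assumptions of Theorem 2 in Castellani et al. (2023). The sufficient part is a homological form of the continuation argument of Leray and Schauder (1934) and Browder (1960). The necessary part builds an unsolvable problem, with a linear objective, on each of the remaining spaces. Section 4 treats the finer question in which the map $K$ itself is given. The last section deals with three special cases.

## 2 Preliminaries

The symbols co, cl, int and $\partial$ stand for convex hull, closure, interior and boundary. The identity map is $I$, and $\mathrm{fix}\,\Phi$ is the set of fixed points of $\Phi$. All selections are understood to be continuous.

A lower semicontinuous map from a metric space to $\mathbb R^n$ with nonempty convex values has a selection (Michael 1956, Theorem 3.1‴). The value of the selection at one point can be prescribed, because shrinking one value to a singleton preserves lower semicontinuity. The intersection of a lower semicontinuous map with a map having open graph is lower semicontinuous.

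We write $H^k$ for singular cohomology with integer coefficients and $\iota$ for the generator of $H^{d-1}(S^{d-1})$. We need two forms of Hopf's theorem.

**(H1)** If $W\subseteq\mathbb R^d$ is open and $d\ge2$, then $u\mapsto u^*\iota$ is a bijection between the homotopy classes of maps $W\to S^{d-1}$ and $H^{d-1}(W)$. This is the Hopf classification theorem (Spanier 1966, Sect. 8.1), which applies since $W$ has no cohomology in degrees $\ge d$.

**(H2)** Let $\Omega\subseteq\mathbb R^n$ be open, bounded and connected, let $q\in\Omega$, and let $v:\mathbb R^n\to\mathbb R^n$ be continuous without zeros on $\partial\Omega$. Then $v$ can be modified on a compact subset of $\Omega$ so that $q$ is its only zero in $\Omega$. If $\deg(v,\Omega,0)=0$, all its zeros in $\Omega$ can be removed in this way.

To see (H2), make the zeros finite in number by approximation, and move them by a homeomorphism into a small ball centered at $q$. Then extend $v$ from the boundary of the ball radially, or without zeros if the degree vanishes.

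For a locally compact subset $\Sigma$ of a Euclidean space, $\bar H_k(\Sigma)$ denotes Borel–Moore homology with integer coefficients (Borel and Moore 1960; Massey 1978; Iversen 1986, Chap. IX). On compact spaces it is the homology of Steenrod (1940). It is functorial for proper maps, it is additive over finite partitions into open sets, and it vanishes on $[0,+\infty)$. A closed subset $Y\subseteq\Sigma$ gives a long exact sequence

$$\cdots\to\bar H_k(Y)\to\bar H_k(\Sigma)\to\bar H_k(\Sigma\setminus Y)\to\bar H_{k-1}(Y)\to\cdots$$

If $\Sigma$ is closed in an open set $U\subseteq\mathbb R^d$, Alexander duality gives an isomorphism

$$\bar H_0(\Sigma)\cong H^d(U,U\setminus\Sigma)\tag{1}$$

which is natural with respect to inclusions of closed subsets and restrictions to open subsets.

For compact $Z$, the *degree* of a class in $\bar H_0(Z)$ is its image in $\bar H_0(\text{point})=\mathbb Z$. A point $a\in Z$ defines a class $[a]$ of degree one. If a continuous $v:\mathbb R^d\to\mathbb R^d$ has all its zeros in $Z$, the pullback by $v$ of the generator of $H^d(\mathbb R^d,\mathbb R^d\setminus\{0\})$ defines, through (1), a class $[v]\in\bar H_0(Z)$. Its degree is the Brouwer degree of $v$ on a large ball.

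## 3 Existence of projected solutions

From now on $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and

$$\widehat K(y)=K(p_C(y)),\qquad F(y)=\{z\in\mathbb R^n: f(y,z)<0\}$$

Thus a projected solution exists exactly when $F(\bar y)\cap\widehat K(\bar y)=\emptyset$ for some $\bar y\in\mathrm{fix}\widehat K$.

**Definition 1** The quasiequilibrium problem is *admissible* if

(i) $K$ is lower semicontinuous with nonempty convex values, and $K(C)$ is bounded;

(ii) $f(y,y)\ge0$ for all $y\in\mathrm{fix}\widehat K$;

(iii) the restriction of $F\cap\widehat K$ to $\mathrm{fix}\widehat K$ is lower semicontinuous with convex values.

These are the assumptions of Theorem 2 in Castellani et al. (2023), with the closedness of $\mathrm{fix}\widehat K$ omitted. Condition (iii) holds whenever (i) holds and $f$ is upper semicontinuous on $K(C)\times\mathbb R^n$ and quasiconvex in its second variable.

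**Definition 2** A subset $A$ of a Euclidean space has an *outlet* if there are sets $Z\subseteq\Sigma\subseteq A$ and a class $\zeta\in\bar H_0(Z)$ such that

- $Z$ is compact, and $\Sigma$ is locally compact and closed in $A$;
- $\zeta$ has degree one, and its image in $\bar H_0(\Sigma)$ is zero.

We say that the outlet *starts from* $Z$.

Informally, a unit mass placed on $Z$ can flow along $\Sigma$ out of every compact subset of $A$. Having an outlet is invariant under homeomorphisms.

**Lemma 1** *Let $K$ satisfy (i) and put $X=\mathrm{fix}\widehat K$. The following are equivalent:*

(a) *some admissible problem with constraint map $K$ has no projected solution;*

(b) *the restriction of $\widehat K$ to $X$ has a selection without fixed points;*

(c) *the restriction of $\widehat K$ to some open set $U\supseteq X$ has a selection without fixed points;*

(d) *for some continuous $\Phi:\mathbb R^n\to\mathbb R^n$, the problem with $f(y,z)=\langle\Phi(y),z-y\rangle$ has no projected solution.*

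*Proof* If (a) holds, $F\cap\widehat K$ has nonempty values on $X$, and hence a selection there. By (ii) this selection has no fixed point, which gives (b).

Let $s$ be as in (b). For $b\in X$ take a selection $g_b$ of $\widehat K$ on $\mathbb R^n$ with $g_b(b)=s(b)$. There is an open neighborhood $V_b$ of $b$ in $\mathbb R^n$ such that

$$\langle g_b(y)-y,\,s(y)-y\rangle>0,\quad\forall y\in V_b\cap X$$

Let $\{\lambda_b\}$ be a locally finite partition of unity on $V=\bigcup_bV_b$ subordinate to this cover. Then $g=\sum_b\lambda_bg_b$ is a selection of $\widehat K$ on $V$ that satisfies the same inequality on $X$. So $g$ has no fixed point in $X$, and by the definition of $X$ it has none elsewhere. This proves (c).

Given $U$ and a selection $g$ as in (c), put $\Phi(y)=\min\{1,\mathrm{dist}(y,\mathbb R^n\setminus U)\}\,(y-g(y))$ on $U$ and $\Phi=0$ elsewhere. The map $\Phi$ is continuous because $g$ is bounded. Since $\langle\Phi(y),g(y)-y\rangle<0$ on $X$, we obtain (d). Finally, the problem in (d) is admissible, so (d) implies (a). □

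**Theorem 1** *Assume that an admissible problem has no projected solution. Then, for every selection $\varphi$ of $\widehat K$, the set $\mathrm{fix}\widehat K$ has an outlet starting from $\mathrm{fix}\,\varphi$.*

*Proof* Put $X=\mathrm{fix}\widehat K$, and take $U\supseteq X$ and a selection $g$ on $U$ as in Lemma 1(c). Since $\varphi$ is bounded, $Z=\mathrm{fix}\,\varphi$ is compact and $\zeta=[I-\varphi]\in\bar H_0(Z)$ has degree one. Define

$$\Sigma=\{y\in U:\ y\in\mathrm{co}\{\varphi(y),g(y)\}\}\tag{2}$$

This set is closed in $U$, hence locally compact. The convexity of the values of $\widehat K$ gives $Z\subseteq\Sigma\subseteq X\subseteq U$, so $\Sigma$ is closed in $X$.

By (1), the image of $\zeta$ in $\bar H_0(\Sigma)$ is the pullback of the generator by

$$I-\varphi:(U,U\setminus\Sigma)\to(\mathbb R^n,\mathbb R^n\setminus\{0\})$$

By (2), the linear homotopy from $I-\varphi$ to $I-g$ is a homotopy of maps of these pairs. As $I-g$ has no zeros in $U$, the pullback vanishes. □

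The converse holds for every set with an outlet.

**Theorem 2** *Let $A\subseteq\mathbb R^d$, $d\ge2$, be a bounded set with an outlet. Then there are a closed ball $C\subseteq\mathbb R^{d+1}$ and a map $K:C\rightrightarrows C$ satisfying (i) such that $\mathrm{fix}\widehat K=A\times\{0\}$ and the problem with*

$$f(y,z)=z_{d+1}-y_{d+1}$$

*has no projected solution. If $A$ is a $G_\delta$ set, $K$ can be chosen with compact values.*

*Proof* Let $Z,\Sigma,\zeta$ be as in Definition 2 and put $Q=\mathrm{cl}\,\Sigma\setminus\Sigma$. The set $Q$ is closed because $\Sigma$ is locally compact, and it misses $A$ because $\Sigma$ is closed in $A$. Hence $U=\mathbb R^d\setminus Q$ is an open set containing $A$, and $\Sigma$ is closed in $U$.

*Step 1: two fields in $\mathbb R^d$.* The coboundary $H^{d-1}(\mathbb R^d\setminus Z)\to H^d(\mathbb R^d,\mathbb R^d\setminus Z)$ is an isomorphism. By (1) and (H1), $\zeta$ is the coboundary of $u_0^*\iota$ for some $u_0:\mathbb R^d\setminus Z\to S^{d-1}$, and $u_0$ has degree one on large spheres. In the exact sequence

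$$H^{d-1}(U)\to H^{d-1}(U\setminus\Sigma)\to H^d(U,U\setminus\Sigma)$$

the restriction of $u_0^*\iota$ is sent to the image of $\zeta$, which is zero. So this restriction comes from $H^{d-1}(U)$. Applying (H1) to $U$ and to $U\setminus\Sigma$, we find a map $u_1:U\to S^{d-1}$ and a homotopy $u_t$, $t\in[0,1]$, between the restrictions of $u_0$ and $u_1$ to $U\setminus\Sigma=\mathbb R^d\setminus\mathrm{cl}\,\Sigma$.

*Step 2: one field in $\mathbb R^{d+1}$.* Write $y=(x,s)\in\mathbb R^d\times\mathbb R$ and $e=(0,1)$. Put $\sigma(x)=\mathrm{dist}(x,\Sigma)$ and $\eta(x)=\mathrm{dist}(x,Z)$, so that $\sigma\le\eta$. Outside the closed set

$$E=(\mathrm{cl}\,\Sigma\times\{0\})\cup(Z\times[0,+\infty))\cup(Q\times(-\infty,0])$$

define

$$u(x,s)=\begin{cases}u_0(x)&\text{if } s\ge\sigma(x)\\ u_t(x)\ \text{ with } t=\frac12\left(1-\frac{s}{\sigma(x)}\right)&\text{if } |s|\le\sigma(x)\\ u_1(x)&\text{if } s\le-\sigma(x)\end{cases}$$

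For $(x,s)\notin E$ the three cases force $x\notin Z$, $\sigma(x)>0$ and $x\notin Q$, respectively. The formulas agree on the overlaps, so $u$ is well defined and continuous. Consequently

$$v(y)=\big(\mathrm{dist}(y,E)\,u(y),\ s-\eta(x)\big)$$

with first component equal to zero on $E$, is continuous on $\mathbb R^{d+1}$. Its first component vanishes exactly on $E$. Inspecting the three parts of $E$, we obtain

$$v^{-1}(0)=Z\times\{0\}\tag{3}$$

$$x\in U \text{ and } v(x,s)\in(-\infty,0]\,e\quad\Longrightarrow\quad(x,s)\in\Sigma\times\{0\}\tag{4}$$

To compute the degree of $v$, compare it with $v_*(x,s)=(\eta(x)u_0(x),\,s-\eta(x))$, whose first component is taken to be zero for $x\in Z$. The last coordinates of $v$ and $v_*$ coincide. If they vanish at a point outside $Z\times\{0\}$, then $s=\eta(x)>0$, and both first components are positive multiples of $u_0(x)$. Hence the linear homotopy from $v$ to $v_*$ has no zeros outside $Z\times\{0\}$. The same is true of the linear homotopy from $v_*$ to $(\eta(x)u_0(x),s)$, and this product map has degree one. So $v$ has degree one on large balls.

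Let $D$ be an open ball centered at the origin and containing $\mathrm{cl}A\times\{0\}$. By Hopf's theorem we can modify $v$ outside $D$, without creating zeros, so that $v=I$ outside a larger ball. Then $\varphi=I-v$ is continuous and bounded, (3) still holds, and (4) holds in $D$.

*Step 3: the constraint map.* The open set $V=D\cap(U\times\mathbb R)$ contains $A\times\{0\}$. Put $J(y)=[0,1]$ for $y\in A\times\{0\}$ and $J(y)=(0,1]$ otherwise, and define

$$K(y)=\begin{cases}y-\mathrm{co}\big(\{v(y)\}\cup J(y)e\big)&\text{if } y\in V\\ \{\varphi(y)\}&\text{if } y\notin V\end{cases}$$

This map has nonempty convex values and bounded range. It is lower semicontinuous on $V$ because $J$ is so. It is lower semicontinuous at the other points because $\varphi$ is a selection of $K$. Restrict $K$ to a closed ball $C$ containing its range. Then $\mathrm{fix}\widehat K=\mathrm{fix}K$.

Each point of $A\times\{0\}$ is fixed, since there $0\in J(y)$. If another point $y\in V$ were fixed, $v(y)$ would be a nonpositive multiple of $e$, against (4). By (3), no point outside $V$ is fixed. Thus $\mathrm{fix}\widehat K=A\times\{0\}$. At each of these points $y-e\in K(y)$ and $f(y,y-e)=-1$, so there is no projected solution.

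If $A$ is a $G_\delta$ set, write the complement of $A\times\{0\}$ as an increasing union of closed sets $M_k$, $k\ge1$. Put $\rho(y)=1/\min\{k:y\in M_k\}$ on this complement and $\rho=0$ on $A\times\{0\}$. The function $\rho$ is upper semicontinuous, so the argument works with $J(y)=[\rho(y),1]$. □

The restriction to $G_\delta$ sets in the last statement is unavoidable. Indeed, if $K$ has closed values, $\mathrm{fix}\widehat K$ is the zero set of the nonnegative upper semicontinuous function $\mathrm{dist}(y,\widehat K(y))$.

Every subset of a Euclidean space is homeomorphic to a bounded subset of some $\mathbb R^d$ with $d\ge2$. Theorems 1 and 2 therefore answer the question of the Introduction.

**Theorem 3** *Let $A$ be a nonempty subset of a Euclidean space. Every admissible problem, in any finite dimension, with $\mathrm{fix}\widehat K$ homeomorphic to $A$ has a projected solution if and only if $A$ has no outlet.*

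The statement is never vacuous. Given a bounded set $A$, a point $a\in A$ and a closed ball $C\supseteq A$, let $K(y)$ be the segment from $a$ to $y$, with the endpoint $y$ removed when $y\notin A$. Then (i) holds and $\mathrm{fix}\widehat K=A$.

Next we compare outlets with more elementary notions.

**Proposition 1** *Let $A$ be a subset of a Euclidean space.*

(a) *If $A$ contains a relatively closed copy of $[0,+\infty)$, then it has an outlet.*

(b) *If $A$ has an outlet starting from $Z$, then $Z$ meets a relatively closed subset of $A$ which is connected, locally compact and not compact.*

*Proof* For (a), let $\Sigma$ be the half-line and let $\zeta$ be the class of its endpoint.

For (b), suppose that all the components of $\Sigma$ which meet $Z$ are compact. In a locally compact space every compact component has a compact open neighborhood. Hence $Z$ lies in a compact open subset $\Sigma_0$ of $\Sigma$. Since $\bar H_0(\Sigma_0)$ is a direct summand of $\bar H_0(\Sigma)$, the class $\zeta$ vanishes in $\bar H_0(\Sigma_0)$. Then its degree is zero, a contradiction. □

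Theorem 1 and Proposition 1(b) give a criterion in which homology does not appear.

**Corollary 1** *An admissible problem has a projected solution if, for some selection $\varphi$ of $\widehat K$, the connected components of $\mathrm{fix}\widehat K$ which meet $\mathrm{fix}\,\varphi$ are closed. This is the case if all the components of $\mathrm{fix}\widehat K$ are closed.*

Corollary 1 contains Theorem 2 in Castellani et al. (2023), since the components of a closed set are closed.

**Remark 1** If a point $a$ belongs to every $K(x)$, we may take $\varphi\equiv a$. Then only the component of $a$ has to be closed.

**Remark 2** The map $p_C$ sends each component of $\mathrm{fix}\widehat K=T(C)$ into a component of the domain of $T$. Hence Corollary 1 applies as soon as the restriction of $K$ to the closure of each component of that domain has closed graph.

**Remark 3** By the curve selection lemma, a noncompact semialgebraic set satisfies the assumption of Proposition 1(a). So, among semialgebraic sets $A$, the condition in Theorem 3 reduces to compactness. For such data, an improvement on closedness must use more information about $K$, as Corollary 1 and Theorem 4 below do.

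Neither implication in Proposition 1 can be reversed.

**Example 1** Let $P\subseteq\mathbb R^2$ be the pseudo-arc, a continuum which contains no arc and does not separate the plane (Bing 1948). Its complement is an open annulus, so (1) gives $\bar H_0(P)\cong\mathbb Z$, and the degree is an isomorphism. For distinct $a,b\in P$ we get $[a]=[b]$. By exactness, $[a]$ vanishes in $\bar H_0(P\setminus\{b\})$. Thus $P\setminus\{b\}$ has an outlet. Theorem 2 yields an unsolvable problem in $\mathbb R^3$, with compact values, whose fixed point set contains no arc at all.

**Example 2** Following Steenrod (1940), consider the solenoid

$$S=\{(z_k)_{k\ge0}:\ z_k\in S^1,\ z_k=z_{k+1}^2\}$$

and its points $a=(1,1,\dots)$ and $b=(\omega,\omega^2,\omega,\omega^2,\dots)$, where $\omega=e^{2\pi i/3}$.

We have $[a]\ne[b]$. Otherwise $[b]-[a]$ would be the boundary of a class in the first homology group of the pair $(S,\{a,b\})$. The $k$-th coordinate maps this class to the pair $(S^1,\{1,\omega,\omega^2\})$, where it has a total signed length $2\pi t_k$ with $t_k\in\frac13\mathbb Z$. Since $e^{2\pi it_k}=b_k\neq1$ and $t_k=2t_{k+1}$, we would get $|t_0|\ge2^k/3$ for all $k$.

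Let $A$ be an infinite chain of copies $S_1,S_2,\dots$ of $S$, in which the point $b$ of each copy is glued to the point $a$ of the next. This one-dimensional space embeds in $\mathbb R^3$. It is connected, locally compact and not compact.

Suppose that $A$ has an outlet, and choose $m$ with $Z\subseteq S_1\cup\dots\cup S_{m-1}$. Let $S'$ be $S$ with a half-line attached at $b$. There is a proper map $A\to S'$ which collapses the first $m-1$ copies to $a$, identifies $S_m$ with $S$, and sends $S_{m+j}$ to the interval $[j-1,j]$ of the half-line for $j\geq1$. It carries $\zeta$ to $[a]$, so $[a]$ vanishes in $\bar H_0(S')\cong\bar H_0(S\setminus\{b\})$. By exactness $[a]$ is a multiple of $[b]$ in $\bar H_0(S)$, and comparing degrees gives $[a]=[b]$, a contradiction.

Hence every admissible problem with $\mathrm{fix}\widehat K$ homeomorphic to $A$ has a projected solution, although its fixed point set is connected and not closed.

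## 4 Solvability for a given constraint map

Now we fix $K$ and ask whether all the admissible problems with this constraint map are solvable. Suppose first that the values of $K$ have nonempty interior, as in Aussel et al. (2016).

Under (i), the map $y\mapsto\mathrm{int}\widehat K(y)$ then has open graph (Rockafellar and Wets 1998, Theorem 5.9). Therefore it has a selection $\varphi$, and

$$G=\{y\in\mathbb R^n:\ y\in\mathrm{int}\widehat K(y)\}$$

is a bounded open subset of $\mathrm{fix}\widehat K$ which contains the compact set $\mathrm{fix}\,\varphi$. The *index* of a component $\Omega$ of $G$ is

$$\mathrm{ind}\,\Omega=\deg(I-\varphi,\Omega,0)$$

A linear homotopy shows that it does not depend on the selection $\varphi$ of $\mathrm{int}\widehat K$. Only finitely many indices are nonzero, and their sum is one. We call $\Omega$ *sealed* if every continuous path $\gamma:[0,+\infty)\to\Omega$ has, as $t\to+\infty$, a cluster point in $\mathrm{fix}\widehat K$.

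**Theorem 4** *Let $K$ satisfy (i) and have values with nonempty interior. Every admissible problem with constraint map $K$ has a projected solution if and only if $G$ has a sealed component of nonzero index.*

*Proof* Put $X=\mathrm{fix}\widehat K$. Assume first that some admissible problem is unsolvable, and let $\mathrm{ind}\,\Omega\neq0$. We show that $\Omega$ is not sealed.

Take $U$ and $g$ as in Lemma 1(c), and $\Sigma$ as in (2). If $y=(1-t)\varphi(y)+tg(y)$ with $t\in[0,1]$, then $t<1$, so $y\in\mathrm{int}\widehat K(y)$. Hence $\Sigma\subseteq G$, and $\Sigma\cap\Omega=\Sigma\cap\mathrm{cl}\,\Omega$ is closed in $U$. Cover $\Sigma\cap\Omega$ by a family of open balls which is locally finite in $U$ and whose members have closure in $\Omega$. Each ball meets finitely many others, and finitely many balls meet the compact set $\Omega\cap\mathrm{fix}\,\varphi$. Let $\mathcal B$ consist of the balls that can be reached from the latter ones by finite chains of overlapping balls.

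Suppose that $\mathcal B$ is finite, with union $W$. Then $\mathrm{cl}\,W\subseteq\Omega$. Moreover $\partial W\cap\Sigma=\emptyset$, because a ball of the cover containing a point of $\partial W$ would belong to $\mathcal B$. Excision and homotopy invariance give

$$\mathrm{ind}\,\Omega=\deg(I-\varphi,W,0)=\deg(I-g,W,0)=0$$

a contradiction. So $\mathcal B$ is infinite, and König's lemma provides an infinite sequence of distinct balls, each meeting the next. The polygonal path through their centers lies in $\Omega$ and eventually leaves every compact subset of $U$. Since $X\subseteq U$, it has no cluster point in $X$.

Conversely, assume that no component of nonzero index is sealed. We remove the zeros of $v=I-\varphi$, which lie in finitely many components of $G$. In those of index zero we use (H2).

In each remaining component $\Omega$, choose a path $\gamma$ whose compact set $N_\Omega$ of cluster points misses $X$. By (H2) we may assume that $\gamma(0)$ is the only zero of $v$ in $\Omega$. For $k\ge0$ take a homeomorphism $h_k$ of $\mathbb R^n$ with $h_k(\gamma(k+1))=\gamma(k)$ which is the identity outside a compact subset of $\Omega$ lying within distance $1/(k+1)$ of $\gamma([k,k+1])$. The only zero of $v\circ h_0\circ\dots\circ h_k$ in $\Omega$ is $\gamma(k+1)$. Every point outside $N_\Omega$ has a neighborhood on which, for large $k$, $h_k$ is the identity and which does not contain $\gamma(k+1)$. Thus these fields converge on $\mathbb R^n\setminus N_\Omega$ to a continuous field with no zeros in $\Omega$.

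Let $N$ be the union of the finitely many sets $N_\Omega$. We have obtained a continuous field $w$ on $\mathbb R^n\setminus N\supseteq X$ which has no zeros and equals $I-\varphi$ outside $G$. The map

$$\Phi(y)=\min\{1,\mathrm{dist}(y,N)\}\,\frac{w(y)}{\|w(y)\|}$$

extended by zero on $N$, is continuous. Consider $f(y,z)=\langle\Phi(y),z-y\rangle$. If $y\in G$, then $\Phi(y)\neq0$ and $y\in\mathrm{int}\widehat K(y)$, so $f(y,\cdot)$ takes negative values on $\widehat K(y)$. If $y\in X\setminus G$, then $f(y,\varphi(y))<0$. Hence this admissible problem has no projected solution. □

**Corollary 2** *In addition to the assumptions of Theorem 4, let $C$ and the graph of $K$ be semialgebraic. Then every admissible problem has a projected solution if and only if $\mathrm{cl}\,\Omega\subseteq\mathrm{fix}\widehat K$ for some component $\Omega$ of $G$ of nonzero index. If the data have rational coefficients, this condition is decidable.*

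*Proof* The components of $G$ are semialgebraic. By the curve selection lemma, each point of $\mathrm{cl}\,\Omega$ is the limit of a path in $\Omega$. Hence $\Omega$ is sealed exactly when $\mathrm{cl}\,\Omega\subseteq\mathrm{fix}\widehat K$.

The components can be computed, and this inclusion tested, by the algorithms of real algebraic geometry (Basu et al. 2006). On a compact box containing $K(C)$, the theorems of Weierstrass and Sard give a polynomial selection $\varphi$ of $\mathrm{int}\widehat K$ with rational coefficients and only nondegenerate fixed points. It can be found by enumeration, since each candidate is tested by quantifier elimination. Each index is then a sum of signs of Jacobian determinants of $I-\varphi$. □

**Example 3** Let $C=[0,+\infty)\times\mathbb R$ and $0\le\alpha<3$. Let $K(x)$ be the closed disc centered at the origin with radius $1$ if $x_1\le\alpha$, and with radius $3$ if $x_1>\alpha$. Then (i) holds, and

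$$\mathrm{fix}\widehat K=\{y:\|y\|\le1\}\cup\{y:\|y\|\le3,\ y_1>\alpha\}$$

is never closed, so Theorem 2 in Castellani et al. (2023) does not apply.

Taking $\varphi\equiv0$, we see that only the component of $G$ containing the origin has nonzero index. For $\alpha\ge1$ this component is the open unit disc, whose closure lies in $\mathrm{fix}\widehat K$. For $\alpha<1$ its closure contains $(\alpha,2)\notin\mathrm{fix}\widehat K$. Therefore all the admissible problems have a projected solution exactly when $\alpha\ge1$. Corollary 1 covers the range $\alpha>1$.

Without interior points no decidable criterion of this kind exists. The proof uses Theorem 1.1(a) in Čadek et al. (2014): no algorithm decides whether a simplicial map from a subcomplex $Y_0$ of a finite four-dimensional complex $Y$ to the 2-sphere extends continuously to $Y$. Franek and Krčál (2015) applied the same result to robust zeros of systems of equations.

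**Theorem 5** *Let $C=[-1,1]^9\times[0,3]\subseteq\mathbb R^{10}$. No algorithm decides, given a semialgebraic map $K$ with rational coefficients and compact values which satisfies (i), whether every admissible problem with constraint map $K$ has a projected solution.*

*Proof* Identify the 2-sphere with the boundary of a rational tetrahedron $\Delta\subseteq\mathbb R^3\subseteq\mathbb R^9$ having the origin in its relative interior. Let $\psi:Y_0\to\partial\Delta$ be the given piecewise linear map. Embed $Y$ in $(-1,1)^9$, linearly on simplices and with rational vertices. Put $W(x,s)=\mathrm{co}\{0,\psi(x)\}$ on $Y_0\times\{0\}$ and $W(x,s)=\Delta$ elsewhere, and define

$$K(x,s)=\begin{cases}\big((1-s)x+W(x,s)\big)\times\{\min\{3,\,3s+\mathrm{dist}(x,Y)\}\}&\text{if } 0\le s<1\\ \{(0,3)\}&\text{if } 1\le s\le2\\ \{0\}\times[1,3]&\text{if } 2<s\le3\end{cases}$$

The map $W$ is lower semicontinuous because $Y_0$ is closed, and $0\in W(x,s)$ always. It follows that $K$ satisfies (i).

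The last coordinate of a point of $K(C)$ lies in $[0,3]$ and is left unchanged by $p_C$. Comparing last coordinates, and recalling that $Y$ lies in the open cube, we find

$$\mathrm{fix}\widehat K=(Y\times\{0\})\cup(\{0\}\times(2,3])$$

On the second part, the constant $(0,1)$ is a selection without fixed points. On the first part, such selections have the form $(x+w(x),0)$, where $w:Y\to\Delta\setminus\{0\}$ is continuous and $w(x)$ is a positive multiple of $\psi(x)$ on $Y_0$. By radial projection onto $\partial\Delta$, such a $w$ exists exactly when $\psi$ extends to $Y$. By Lemma 1, all the admissible problems are solvable if and only if $\psi$ does not extend. □

## 5 Three special cases

The characterization in Theorem 3 does not change when attention is restricted to any of the three classes of problems treated in Castellani et al. (2023).

### 5.1 Generalized quasivariational inequality problem

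Given $\Phi:\mathbb R^n\rightrightarrows\mathbb R^n$, a projected solution is a point $p_C(\bar y)$ such that $\bar y\in\mathrm{fix}\widehat K$ and

$$\exists\,\bar y^*\in\Phi(\bar y)\ \text{ with }\ \langle\bar y^*,z-\bar y\rangle\ge0,\quad\forall z\in\widehat K(\bar y)$$

**Corollary 3** *Let $K$ satisfy (i), and let $\Phi$ be upper semicontinuous on $K(C)$ with nonempty compact convex values. If $\mathrm{fix}\widehat K$ has no outlet, a projected solution exists. Conversely, every set with an outlet is homeomorphic to $\mathrm{fix}\widehat K$ for some unsolvable problem of this kind with constant $\Phi$.*

*Proof* As in Castellani et al. (2023), take $f(y,z)=\max_{y^*\in\Phi(y)}\langle y^*,z-y\rangle$ for $y\in K(C)$. This function is upper semicontinuous, convex in $z$ and zero on the diagonal, so the quasiequilibrium problem is admissible. Theorem 1 gives a solution $\bar y$, and Sion's minimax theorem provides $\bar y^*$. For the converse, take $\Phi\equiv\{e\}$ in Theorem 2. □

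By Lemma 1(d), the criterion in Theorem 4 is also necessary and sufficient for the solvability of all these inequalities, for a given $K$ whose values have nonempty interior.

### 5.2 Quasioptimization problem

Here $h:\mathbb R^n\to\mathbb R$ is given, and $p_C(\bar y)$ is a projected solution when $\bar y\in\mathrm{fix}\widehat K$ minimizes $h$ over $\widehat K(\bar y)$. Applying Theorems 1 and 2 to $f(y,z)=h(z)-h(y)$, we obtain the following result.

**Corollary 4** *Let $K$ satisfy (i), and let $h$ be continuous and quasiconvex. If $\mathrm{fix}\widehat K$ has no outlet, a projected solution exists. Conversely, every set with an outlet is homeomorphic to $\mathrm{fix}\widehat K$ for some unsolvable problem of this kind with linear $h$.*

Corollaries 3 and 4 extend Theorems 3 and 4 in Castellani et al. (2023), respectively.

### 5.3 Generalized Nash equilibrium problem

Each of finitely many players $i$ has a nonempty closed convex set $C_i\subseteq\mathbb R^{n_i}$, a constraint map $K_i:C_{-i}\rightrightarrows\mathbb R^{n_i}$ and a loss $\theta_i:\prod_j\mathbb R^{n_j}\to\mathbb R$. Put $C=\prod_iC_i$ and $K(x)=\prod_iK_i(x_{-i})$. A point $\bar x=p_C(\bar y)$ is a projected solution if, for every $i$, the strategy $\bar y_i$ belongs to $K_i(\bar x_{-i})$ and minimizes $\theta_i(\cdot,\bar y_{-i})$ over this set.

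**Corollary 5** *Let each $K_i$ be lower semicontinuous with nonempty convex values and bounded range. Let each $\theta_i$ be continuous, and quasiconvex in the variable of player $i$. If $\mathrm{fix}\widehat K$ has no outlet, a projected solution exists. Conversely, every set with an outlet is homeomorphic to $\mathrm{fix}\widehat K$ for some unsolvable two-player game of this kind with linear losses.*

*Proof* The product map $K$ satisfies (i). Suppose that there is no projected solution, and put $X=\mathrm{fix}\widehat K$. At each $b\in X$ some player $i=i(b)$ has a strictly better feasible strategy. Through this strategy passes a selection $g_b$ of $y\mapsto K_i(p_C(y)_{-i})$. By continuity, $\theta_i(g_b(y),y_{-i})<\theta_i(y)$ on a neighborhood of $b$ in $X$.

The maps $y\mapsto(g_b(y),y_{-i(b)})$ are selections of $\widehat K$ on $X$. Glue them with a partition of unity $\{\lambda_b\}$ subordinate to these neighborhoods, obtaining a selection $g$. Fix $y\in X$, choose $b$ with $\lambda_b(y)>0$, and put $i=i(b)$. Then $g_i(y)=(1-\lambda)y_i+\lambda z$, where $\lambda>0$ and $z$ is a convex combination of strategies strictly better than $y_i$. Quasiconvexity gives $z\ne y_i$, so $g(y)\ne y$. By Lemma 1 and Theorem 1, $X$ has an outlet.

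For the converse, give both players the ball of Theorem 2 as strategy set. Let the constraint map of the first player be the map of that theorem, evaluated at $x_2$, and put $K_2(x_1)=\{x_1\}$. Take $\theta_1(y)=\langle e,y_1\rangle$ and $\theta_2=0$. The fixed point set is $\{(a,a):a\in A\times\{0\}\}$, and at each of its points the first player can improve. □

Theorem 6 in Castellani et al. (2023) assumes a closed fixed point set and losses which are convex in the player's own variable, but it is stated for losses which are merely upper semicontinuous. That continuity requirement is too weak. Let $C_i=[0,1]$ and $K_i\equiv[0,1]$ for two players, and let $\theta_2(y)=|y_2-y_1|$. Let $\theta_1(y)$ equal $1-y_1$, $1+|y_1|$ or $y_1$ according as $y_2<\frac12$, $y_2=\frac12$ or $y_2>\frac12$. Both losses are upper semicontinuous and convex in the player's own variable. The second player copies the first, who replies $1$ to $y_2<\frac12$ and $0$ otherwise, so there is no solution. For continuous losses, that theorem is contained in Corollary 5.
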